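# A Kantorovich–Robinson theorem for the Newton–secant method with random selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $f(x)+g(x)\in Q_u$, where $x\in\mathbb R^n$ and the $Q_u$ are closed convex subsets of a Banach space, stable under the addition of a closed convex cone. At each iteration one index $u$ is drawn, independently and from a fixed law, and a full Newton–secant step is taken for that inclusion alone. We assume that the derivative of $f+g$ and the divided differences of $g$ satisfy Lipschitz conditions, that Robinson's surjectivity condition holds at the starting point, and that the linearized system is solvable there.

If the Kantorovich number $h$ is at most $cn^{-12}$, with $c$ an absolute constant, we prove that the iterates converge to a solution of almost all the inclusions with probability at least $1-\exp(-c/(n^{12}h))$. This holds for every sampling law, with no error bound for the sampled residual and no transversality between the sets. The factor $n^{12}$ cannot be replaced by $o(n)$. For a cyclic order, no bound on $h$ alone is sufficient, even in the plane.

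*2020 Mathematics Subject Classification:* 49J53, 65K10, 65H10, 90C15.

*Key words:* Variational inclusions, random selections, normed convex processes, divided differences, semilocal convergence, self-contracted curves.

## 1. Introduction

Our subject is the numerical solution of inclusions

$$0\in f(x)+g(x)+F(x)-K \tag{1.1}$$

when only a random part of the problem is used at each iteration. Here $f$ and $g$ are functions, $F$ is a set-valued map and $K$ is a closed convex cone.

For $g=0$ and $F=\{0\}$, Robinson [14] proposed the iteration

$$\text{Minimize}\ \{\|x-x_k\| \mid f(x_k)+\nabla f(x_k)(x-x_k)\in K\}.$$

He proved its convergence when $h=BL\eta\le 1/2$. In this condition $B$ bounds the inverse of the convex process $\nabla f(x_0)-K$, $L$ is a Lipschitz constant of $\nabla f$, and $\eta$ bounds the first step. Piétrus and Jean-Alexis [12] added a term $g$ treated by divided differences. Gaydu, Yacinthe, Nuiro and Piétrus [4] added a map $F$ differentiable in the sense of Nachi and Penot [10].

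The theorem of [4] concerns subproblems containing the whole set $F(x_k)$. In the computations of [4], this set is replaced at each step by one of its elements, drawn at random. No convergence result is given for that procedure, and the choice of the elements is left as a question.

Such a procedure treats one member of a family of inclusions at a time. We therefore study the system

$$f(x)+g(x)\in Q_u\qquad\text{for $\mu$-almost every }u, \tag{1.2}$$

and the method

$$\begin{cases}\text{draw } u_k \text{ from the law }\mu,\text{ independently of the past},\\ x_{k+1}=\operatorname{argmin}\{|x-x_k| \mid (f+g)(x_k)+(\nabla f(x_k)+[x_{k-1},x_k;g])(x-x_k)\in Q_{u_k}\}.\end{cases} \tag{1.3}$$

This covers random smooth selections of $F$, provided that they have a common solution and that each is linearized by its own derivative. It also covers nonlinear Kaczmarz and sketched Newton methods with a fixed sampling law.

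For convex constraints, convergence follows from the fact that no step increases the distance to a solution [5, 13]. Without convexity this fact is lost, and the known analyses use further hypotheses. These include a tangential cone condition [17], star-convexity [19], metric subregularity of the random iteration [6] and, for two alternating sets, a Łojasiewicz-type angle condition [11].

The closest result we know is due to Liu, Drusvyatskiy, Belkin, Davis and Ma [7]. They show that the stochastic gradient method with long steps stays in a ball and converges with high probability. Their bounds do not involve the dimension. However, the curvature they allow is proportional to the quadratic growth constant of the mean loss. For (1.2) this constant depends on $\mu$, and it can be zero while Robinson's condition holds.

In the present paper we show that, in $\mathbb R^n$, Robinson's three constants suffice. If $h\le cn^{-12}$, then (1.3) converges with probability at least $1-\exp(-c/(n^{12}h))$, whatever the law $\mu$ and the number of inclusions (Theorem 3.4). As a consequence, for compact convex valued $F$ with a Lipschitz Nachi–Penot derivative, (1.1) can be solved under the same conditions with one element of $F(x_k)$ and one linear inequality per step (Corollary 3.5).

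The proof uses two results in place of a majorizing sequence.

- Robinson's condition yields one change of variables that makes all the inclusions convex (Proposition 3.2). Convexity after a change of variables is taken as a hypothesis in [3].
- In the new variables the steps are nearly projections, but in a varying metric, and the resulting errors are of first order in the step. We control their sum by a bound, polynomial in $n$, on the oscillations of the iterates at all scales (Proposition 3.3). This bound is a stochastic counterpart of the rectifiability of self-contracted curves [2, 9, 16].

Section 2 gathers the tools. Section 3 describes the method and proves its convergence. Section 4 shows that neither the randomness nor the dependence on $n$ can be removed.

## 2. Background material

Throughout, $|\cdot|$ is the Euclidean norm of $\mathbb R^n$ and $\mathbb B_r(x)$ is a closed ball. The space $Y$ is a Banach space, $K\subset Y$ is a nonempty closed convex cone, and $K^\circ=\{\lambda\in Y^*\mid \lambda\le0\text{ on }K\}$. We write $a_\pm=\max(\pm a,0)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

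**Definition 2.1.** A first order divided difference of $g:\mathbb R^n\to Y$ is a family of linear maps $[x,x';g]$ such that $[x,x';g](x'-x)=g(x')-g(x)$. We assume that it is continuous in $(x,x')$, so that $[x,x;g]=\nabla g(x)$.

**Definition 2.2.** For a linear map $A:\mathbb R^n\to Y$, let $T_A$ be the convex process $d\mapsto Ad-K$. We write $\|T_A^{-1}\|\le B$ if for every $y\in Y$ there is $d$ with $Ad\in y+K$ and $|d|\le B\|y\|$.

Applying $\lambda\in K^\circ$ to this inclusion gives

$$\|\lambda\|\le B|A^*\lambda|\qquad(\lambda\in K^\circ). \tag{2.1}$$

**Lemma 2.3.** *Let $\|T_A^{-1}\|\le B$, and let $Q$ be a nonempty closed convex set with $Q+K\subset Q$. Put $\varphi_A(y)=\min\{|s|\mid y+As\in Q\}$.*

*(a) The function $\varphi_A$ is finite, convex and $B$-Lipschitz. If $s$ attains $\varphi_A(y)$, there is $\lambda\in K^\circ$ with $A^*\lambda=-s$ and*
$$\langle\lambda,y'-y\rangle\le|s|\,(\varphi_A(y')-|s|)\qquad(y'\in Y).$$

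*(b) If $B\|A'-A\|\le1/2$, then $\|T_{A'}^{-1}\|\le2B$ and $\frac12\varphi_A\le\varphi_{A'}\le2\varphi_A$.*

*Proof.* (a) The first assertions follow from the definitions. Take $\lambda=|s|\lambda_0$, where $\lambda_0$ is a subgradient of $\varphi_A$ at $y$. Since $\varphi_A(y+k)\le\varphi_A(y)$ for $k\in K$, we have $\lambda\in K^\circ$. Since $\varphi_A(y+Ad)\le|s-d|$ for all $d$, we have $A^*\lambda=-s$.

(b) The first assertion is Robinson's perturbation theorem [15], which gives $\|T_{A'}^{-1}\|\le B/(1-B\|A'-A\|)$. If $y+As\in Q$, choose $d$ with $A'd\in(A-A')s+K$ and $|d|\le|s|$. Then $y+A'(s+d)\in Q$, so $\varphi_{A'}\le2\varphi_A$. The same argument applies with $A$ and $A'$ exchanged. □

**Definition 2.4** ([10]). A set-valued map $F$ is N-P-differentiable at $x$, with linear derivative $\mathcal DF(x)$, if it is lower semicontinuous at $x$ and
$$F(x+v)\subset F(x)+\mathcal DF(x)v+o(|v|)\mathbb B_Y.$$

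We now define the quantity which will replace the length of a sequence. For an interval of integers $I=[a,b]$, the symbol $\sum_I$ denotes a sum over $a\le k<b$. We put $\Delta z_k=z_{k+1}-z_k$.

**Definition 2.5.** For a sequence $z=(z_k)$ in $\mathbb R^n$, let $N_r(z,I)$ be the largest number of intervals $[i,j]\subset I$, overlapping at most at their endpoints, with $|z_j-z_i|\ge r$. Put
$$V_t(z,I)=\int_0^t r\,N_r(z,I)\,dr,\qquad V=V_\infty .$$

These quantities are superadditive in $I$. In the other direction,

$$N_r(z,[a,b])\le N_r(z,[a,k])+N_r(z,[k,b])+1. \tag{2.2}$$

If $V(z,[0,\infty))$ is finite, then every $N_r$ is finite, and so $z$ converges. The next lemma is a form of Young's inequality [18], proved by his method.

**Lemma 2.6.** *If $Z$ is a matrix-valued function which is $M$-Lipschitz on $\{z_a,\dots,z_b\}$, then*
$$\Big|\sum\nolimits_{[a,b]}Z(z_k)\Delta z_k-Z(z_a)(z_b-z_a)\Big|\le4M\,V(z,[a,b]).$$

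*Proof.* Let $d_j=\sup\{r>0\mid N_r\ge j\}$, with $\sup\emptyset=0$. Then $\sum_jd_j^2=2V$. A partition of $[a,b]$ into $p\ge2$ intervals contains $j=\lfloor p/2\rfloor$ disjoint pairs of adjacent intervals. In one of these pairs, both increments of $z$ have norm at most $d_j$. Merging that pair changes the Riemann sum by at most $Md_j^2$. We repeat this until one interval remains. Each $j$ occurs at most twice. □

## 3. Description and convergence of the method

### 3.1. Description of the algorithm

Let $(U,\mu)$ be a probability space. For $u\in U$, let $Q_u\subset Y$ be a nonempty closed convex set with $Q_u+K\subset Q_u$. We assume that $u\mapsto\operatorname{dist}(y,Q_u)$ is measurable for each $y$. Put

$$\Phi=f+g,\qquad A_k=\nabla f(x_k)+[x_{k-1},x_k;g].$$

Given $x_{-1}$, $x_0$ and independent indices $u_0,u_1,\dots$ of law $\mu$, the method is

$$x_{k+1}=x_k+s_k,\qquad s_k=\operatorname{argmin}\{|s|\mid\Phi(x_k)+A_ks\in Q_{u_k}\}. \tag{3.1}$$

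**Remark 3.1.** (a) Suppose that the data of (1.1) take values in a space $Y_0$ with cone $K_0$, and that $F(x)=\{F_u(x)\mid u\in U\}$. Let $Y$ be a Banach space of $Y_0$-valued functions of $u$, with continuous evaluations, containing the constants and the functions $u\mapsto F_u(x)$. Absorb $F_u$ into $f$, and put $Q_u=\{y\mid y(u)\in K_0\}$ and $K=\bigcap_uQ_u$. Then (3.1) is the Newton–secant step for the selection $F_{u_k}$.

(b) If $K=\{0\}$ and the $Q_u$ are subspaces, (3.1) is a nonlinear Kaczmarz or sketched Newton method.

(c) If $K=\{0\}$, the $Q_u$ may be any closed convex sets with a common point, for instance two tangent discs. Thus the hypotheses below do not imply a linear error bound for (1.2).

### 3.2. Convergence analysis

We need two propositions. The first says that Robinson's condition makes the system convex in suitable coordinates.

**Proposition 3.2.** *Suppose that $\nabla\Phi$ is $L$-Lipschitz on $\mathbb B_\varrho(x_0)$ and that $\|T_A^{-1}\|\le B$, where $A=\nabla\Phi(x_0)$. Put $M=16n^{3/2}BL$ and assume $M\varrho\le1/6$. Then there is $\Theta:\mathbb B_\varrho(x_0)\to\mathbb R^n$, with $\nabla\Theta(x_0)=\mathrm{Id}$ and $\nabla\Theta$ $M$-Lipschitz, such that for all $x,x'$ in the ball*

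$$\Phi(x)+\nabla\Phi(x)v-\Phi(x')\in K,\qquad\text{where } v=\nabla\Theta(x)^{-1}(\Theta(x')-\Theta(x)). \tag{3.2}$$

*Proof.* We first construct a linear map $S:Y\to\mathbb R^n$ and a vector $d$ such that

$$\|S\|\le4\sqrt n\,B,\quad|d|\le6n^{3/2}B,\quad Ad\in K,\quad ASy-y+\|y\|Ad\in K\quad(y\in Y). \tag{3.3}$$

Let $Z=\{v\mid Av\in K,\ |v|\le1\}$. John's theorem, applied in the affine hull of $Z$, gives a point $v_0$ and a centered, possibly degenerate, ellipsoid $\mathcal E$ with $v_0+\mathcal E\subset Z\subset v_0+n\mathcal E$. Let $b_1,\dots,b_n$ be orthonormal axes of $\mathcal E$, with half-lengths $a_i\ge0$. Since $0\in Z$,
$$\gamma_i:=\max_{v\in Z}|\langle b_i,v\rangle|\le\min(1,2na_i).$$

Let $t(y)$ be the vector of least norm with $At(y)\in y+K$. If $\sum_jy_j=0$, then $\sum_jt(y_j)\in(B\sum_j\|y_j\|)Z$. Hence the positively homogeneous function
$$p_i(y)=\langle b_i,t(y)\rangle+B\gamma_i\|y\|$$
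satisfies $\sum_jp_i(y_j)\ge0$ whenever $\sum_jy_j=0$. Its sublinear envelope is therefore finite, and the Hahn–Banach theorem gives a linear functional $S_i\le p_i$. From $-p_i(-y)\le S_iy\le p_i(y)$ and $t(y)+t(-y)\in2B\|y\|Z$ we obtain
$$|S_iy-\langle b_i,t(y)\rangle|\le3B\gamma_i\|y\|.$$

Put $Sy=\sum_i(S_iy)b_i$ and $d=6n^{3/2}Bv_0$. The first three properties in (3.3) follow. Moreover $Sy-t(y)\in6n^{3/2}B\|y\|\mathcal E$, so that $A(Sy-t(y)+\|y\|d)\in K$. Adding $At(y)-y\in K$ gives the fourth.

Now define
$$E(x)=\Phi(x)-\Phi(x_0)-A(x-x_0),\qquad q(x)=L|x-x_0|^2,\qquad\Theta(x)=x+SE(x)+q(x)d.$$
By (3.3), $\nabla\Theta$ is $M$-Lipschitz. Hence $\|\nabla\Theta-\mathrm{Id}\|\le1/6$ and $|v-(x'-x)|\le M|x'-x|^2$.

For a map $G$, write $\delta G=G(x')-G(x)-\nabla G(x)v$. Then $\delta\Theta=0$, and
$$\|\delta E\|\le L(\tfrac12+M\varrho)|x'-x|^2\le L(1-2M\varrho)|x'-x|^2\le\delta q.$$
Up to a constant, $\Phi=A\Theta+E-ASE-q\,Ad$. Thus $-\delta\Phi=AS\,\delta E-\delta E+\delta q\,Ad$, which belongs to $K$ by (3.3). □

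The second proposition concerns a random sequence which, up to an error, does not move away from points where a function $\psi$ is lower. The values $\psi(z_k)$ need not decrease. We write $\mathbb E_\sigma$ for conditional expectation at the time $\sigma$ of a filtration $(\mathcal F_k)$.

**Proposition 3.3.** *There is an absolute constant $C_1$ such that the following holds with $\beta=C_1n^{21/2}$. Let $D\subset\mathbb R^n$ be compact, of diameter at most $R$, and let $\psi:D\to\mathbb R$ be continuous. Let $0<\kappa\le1/\beta$, and let $H$ be a $(\kappa/R)$-Lipschitz matrix field on $D$ with $\|H-\mathrm{Id}\|\le\kappa$.*

*Let $z_0,\dots,z_N$ be an adapted sequence in $D$, and put $\xi_k=-H(z_k)\Delta z_k$. Suppose that there are adapted integrable $e_k\ge0$ such that every $\mathcal F_k$-measurable $w\in D$ satisfies*

$$\mathbb E_k\langle\xi_k,w-z_k\rangle_+\le e_k\qquad\text{on the event }\{\psi(w)\le\psi(z_k)\}. \tag{3.4}$$

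*Then*
$$\mathbb E_0V(z,[0,N])\le\beta\Big(R^2+\mathbb E_0\sum\nolimits_{[0,N]}(e_k+|\Delta z_k|^2)\Big).$$

*Proof.* We bound the oscillations at one scale, and then sum over the scales by induction on the dimension. All minimizers over random compact sets are chosen measurably.

**Step 1. An energy inequality.** For an orthogonal projection $P$, put
$$\ell_k(w)=2\langle P\xi_k,z_k-w\rangle,\qquad\omega(I)=\sum\nolimits_I|\Delta z_k|^2+60\kappa V(z,I).$$
The function $\omega$ is superadditive. Let $\operatorname{dist}(w,D)\le4R$. The field $Z(z)=(H(z)-\mathrm{Id})^TP(z-w)$ is $6\kappa$-Lipschitz on $D$, and
$$\ell_k(w)=|P(z_k-w)|^2-|P(z_{k+1}-w)|^2+|P\Delta z_k|^2-2\langle Z(z_k),\Delta z_k\rangle.$$
For $I=[a,b]$ we have $|z_b-z_a|^2\le2V(z,I)$, and hence
$$2|\langle Z(z_a),z_b-z_a\rangle|\le\tfrac12|P(z_a-w)|^2+4\kappa^2V(z,I).$$
Lemma 2.6 now gives

$$\Big|\sum\nolimits_I\ell_k(w)-|P(z_a-w)|^2+|P(z_b-w)|^2\Big|\le\tfrac12|P(z_a-w)|^2+\omega(I). \tag{3.5}$$

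In particular,

$$|P(z_b-w)|^2\le\tfrac32|P(z_a-w)|^2+\omega(I)+\sum\nolimits_I\ell_k(w)_-, \tag{3.6}$$

$$\sum\nolimits_I|\ell_k(w)|\le2|P(z_a-w)|^2+\omega(I)+2\sum\nolimits_I\ell_k(w)_-. \tag{3.7}$$

Define a sequence $\zeta$ by $\zeta_0=0$ and $\Delta\zeta_k=\xi_k+\Delta z_k$. By Lemma 2.6,
$$|\zeta_j-\zeta_i|\le\kappa|z_j-z_i|+4\kappa V(z,[i,j])/R.$$
Thus $N_r(\zeta,I)\le N_{r/(2\kappa)}(z,I)+8\kappa V(z,I)/(Rr)$, and integration gives

$$V_R(\zeta,I)\le\omega(I). \tag{3.8}$$

Inequalities (3.5)–(3.8) hold for every realization.

A *stage* of rank $d$ and size $\rho\le4R$ consists of an interval $I=[\sigma,\tau]$ between stopping times, an orthogonal projection $P$ of rank $d$, a compact set $W\subset D$ and adapted variables $e'_k\ge0$, with the following properties:

- $P$, $W$ and $\rho$ are $\mathcal F_\sigma$-measurable, and $\operatorname{diam}PW\le\rho$;
- $z_k\in W$ for $\sigma\le k<\tau$;
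- for these $k$, every $\mathcal F_k$-measurable $w\in W$ with $\psi(w)\le\psi(z_k)$ satisfies $\mathbb E_k\ell_k(w)_-\le e'_k$.

The *cost* of the stage is $\mathcal C=\mathbb E_\sigma(\omega(I)+\sum_Ie'_k)$. If $I$ is partitioned by stopping times and the $e_k'$ are unchanged, the expected sum of the costs of the parts is at most $\mathcal C$. Parts containing no step are discarded.

**Step 2. One scale.** We claim that every stage satisfies

$$r^2\,\mathbb E_\sigma N_r(Pz,I)\le Cn\log^3(4n\rho/r)\,(\rho^2+\mathcal C)\qquad(0<r\le\rho). \tag{3.9}$$

We combine a dyadic splitting of Rademacher–Menshov type with the determinant exchange used for barycentric spanners [1]. A related counting argument appears in [8].

*Pieces and blocks.* Put $a_0=\sigma$. Let $a_{i+1}$ be the first $k>a_i$ with $|P(z_k-z_{a_i})|\ge r$, or $\tau$ if that comes first. We call $J_i=[a_i,a_{i+1}]$ an *$r$-piece*, and say that it is complete if $a_{i+1}<\tau$. If $\nu$ is the number of complete pieces, then $N_{2r}(Pz,I)\le\nu+1$. It is therefore enough to bound $r^2\mathbb E_\sigma\nu$.

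Let $m$ be an integer, to be fixed later. The *blocks* of level $l\in\{0,\dots,m\}$ are the intervals $[a_{i2^l},a_{(i+1)2^l}]$. A time $k$ in a block $J=[a,b]$ is a *record* of $J$ if $\psi(z_k)\le\psi(z_j)$ for $a\le j\le k$. Let $\pi^J_k$ be the value of $z$ at the last record not after $k$, and put
$$\hat e(J)=\omega(J)+\sum\nolimits_J\ell_k(\pi_k^J)_-.$$
Applying (3.6) from that record, and using the definition of a stage, we get

$$|P(z_k-\pi^J_k)|^2\le\hat e(J)\quad(k\in J),\qquad\mathbb E_\sigma\sum_{\text{blocks }J}\hat e(J)\le(m+1)\mathcal C. \tag{3.10}$$

For a complete piece $J_i$, let $k_i$ be its last record. Put $w_i=z_{k_i}\in W$ and $\Lambda_i(w)=\sum_{[a_i,k_i]}\ell_k(w)$. By (3.5) and (3.10),

$$r^2\le2|P(z_{a_i}-w_i)|^2+2|P(z_{a_{i+1}}-w_i)|^2\le4|\Lambda_i(w_i)|+6\hat e(J_i). \tag{3.11}$$

Assign $J_i$ to the block $J=[a,b]$ of highest level which contains it and has $k_i$ as a record. Suppose that this level is less than $m$, and let $J^+$ be the parent block. Some time of $J^+$ before $a$ has a value of $\psi$ smaller than $\psi(w_i)$. So $J^+$ has no record in $[a,k_i]$, and (3.10) gives

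$$|P(w_i-z_a)|^2\le4\hat e(J^+). \tag{3.12}$$

*Pivots.* The points $w_i$ are not known at time $a$, so we express them through a few points that are. Fix a block $J=[a,b]$ and a radius $\delta\in\{\rho,\rho/2,\dots,2^{-m}\rho\}$. Put
$$W_\delta=\{w\in W\mid|P(w-z_a)|\le\delta\},\qquad\hat w=\big(1,P(w-z_a)/\delta\big),\qquad\theta=\frac{r^2}{200(n+1)\rho^2}.$$
Let $b_1,\dots,b_d$ be an orthonormal basis of the range of $P$. Start from the basis of $\mathbb R\times\operatorname{rg}P$ formed by the vectors $\theta\hat w$ for the auxiliary points $w=z_a,\ z_a+\delta b_1,\dots,z_a+\delta b_d$.

As long as some $\hat w$ with $w\in W_\delta$ has a coordinate of modulus at least $2$, choose such a $w$ with least $\psi(w)$. Call it a *pivot*, and substitute $\hat w$ for the corresponding basis vector. The modulus of the determinant starts at $\theta^{d+1}$, at least doubles each time, and never exceeds $2^{d+1}$. So there are at most
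$$p=(n+1)\log_2(2/\theta)$$
pivots, and they are $\mathcal F_a$-measurable.

Let $J_i$ be assigned to $J$, with $w_i\in W_\delta$. Consider the first basis in which all coordinates of $\hat w_i$ have modulus less than $2$. Every pivot $w$ chosen until then satisfies $\psi(w)\le\psi(w_i)$. The function $\Lambda_i(w)$ is linear in $\hat w$. At the auxiliary points its modulus is at most $6\rho^2+\omega(J_i)$, by (3.5). Therefore

$$|\Lambda_i(w_i)|\le2\sum_{\substack{w\text{ pivot}\\ \psi(w)\le\psi(w_i)}}|\Lambda_i(w)|+\frac{r^2}{16}+\omega(J_i). \tag{3.13}$$

For a pivot $w$, let $b_w$ be the first $k\in J$ with $\psi(z_k)<\psi(w)$, or $b$ if there is none. If $\psi(w)\le\psi(w_i)$, then $k_i\le b_w$, because $k_i$ is a record of $J$. By (3.7), the sum of $|\Lambda_i(w)|$ over all such pieces assigned to $J$ is at most
$$2\delta^2+\Big(\omega(J)+2\sum\nolimits_{[a,b_w]}\ell_k(w)_-\Big).$$
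Let $X$ be the sum of the expressions in parentheses over all blocks, radii and pivots. By the definition of a stage, $\mathbb E_\sigma X\le2p(m+1)^2\mathcal C$.

*Summation.* For each block $J$ that receives a piece, use the least radius $\delta_J$ for which $W_{\delta_J}$ contains all the corresponding $w_i$. At most $1+2^{-m}\nu$ of these blocks have level $m$. The others number at most $\nu$, and satisfy $\delta_J^2\le16\hat e(J^+)+4^{-m}\rho^2$ by (3.12). Summing (3.11) and using (3.13), we obtain
$$\tfrac34\nu r^2\le16p\rho^2(1+2^{1-m}\nu)+8X+Cp\sum_J\hat e(J).$$
Take the least $m$ with $2^m\ge128p\rho^2/r^2$. The term containing $\nu$ on the right is then at most $\nu r^2/4$. Taking expectations gives $r^2\mathbb E_\sigma\nu\le Cp(m+1)^2(\rho^2+\mathcal C)$, which proves (3.9).

**Step 3. All scales.** For an absolute constant $C_0\ge2$, put
$$\Gamma=(2n)^{C_0},\qquad\varepsilon=\Gamma^{-n},\qquad\alpha_d=\Gamma^{d-n},\qquad t_d=\varepsilon^{2d+1},\qquad G=CC_0^4\,n^9\log^4(2n).$$
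If the constant $C$ in $G$ is large enough, then $G\ge n^2$ and every stage satisfies, for $t_n\rho\le r\le\rho$,

$$r^2\,\mathbb E_\sigma(N_r(Pz,I)+1)\le G(\rho^2+\mathcal C),\qquad\mathbb E_\sigma(V-V_r)(Pz,I)\le G(\rho^2+\mathcal C). \tag{3.14}$$

Indeed, (3.9) handles the scales up to $\rho$. An increment larger than $\rho$ must end at $\tau$, so the larger scales contribute at most $\rho^2+\omega(I)$. We fix $C_0$ so that $\Gamma\ge10^7nG$ for all $n$.

Put $\beta_0=0$ and $\beta_d=(1+1/n)^2\beta_{d-1}+200G$. Then $\beta_d\le1500nG$ for $d\le n$. We prove by induction that every stage of rank $d$ satisfies

$$\mathbb E_\sigma V_{t_d\rho}(Pz,I)\le\alpha_d\rho^2+\beta_d\,\mathcal C. \tag{3.15}$$

This is trivial for $d=0$. Let $d\ge1$.

*Annuli.* Let $q$ minimize $\psi$ on $W$. Starting from $\sigma_0=\sigma$, put $\rho_j=|P(z_{\sigma_j}-q)|$. Let $\sigma_{j+1}$ be the first later time at which $|P(z_k-q)|\notin(\rho_j/2,2\rho_j)$, or $\tau$ if that comes first. The interval $I_j=[\sigma_j,\sigma_{j+1}]$, with the set
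$$W_j=\{w\in W\mid\rho_j/2\le|P(w-q)|\le2\rho_j\},$$
is a stage of size $4\rho_j$. Let $\mathcal C_j$ be its cost.

For consecutive intervals, either $\rho_{j+1}\le\rho_j/2$ or $\rho_{j+1}\ge2\rho_j$. In the second case (3.6) gives $\rho_{j+1}^2\le2(\omega(I_j)+\sum_{I_j}\ell_k(q)_-)$. Summing geometric series over the decreasing runs, we get

$$\mathbb E_\sigma\sum_j\rho_j^2\le2\rho^2+4\mathcal C,\qquad\mathbb E_\sigma\sum_j\min(\rho_j,\varepsilon\rho)^2\le2\varepsilon\rho^2+4\mathcal C. \tag{3.16}$$

*Removal of one direction.* Suppose that $\rho_j>0$. Let $q_j$ minimize $\psi$ on $W_j$, and let $v$ be the unit vector in the direction of $P(q_j-q)$. Then $\rho_j|\langle\xi_k,v\rangle|\le|\ell_k(q)|+|\ell_k(q_j)|$. Both $\psi(q)$ and $\psi(q_j)$ are at most $\psi(z_k)$ for $\sigma_j\le k<\sigma_{j+1}$. So (3.7) gives

$$\rho_j\,\mathbb E_{\sigma_j}\sum\nolimits_{I_j}|\langle\xi_k,v\rangle|\le20(\rho_j^2+\mathcal C_j). \tag{3.17}$$

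Cut $I_j$ into $r$-pieces with $r=\varepsilon\rho_j$. A piece starting at $a$ is a stage of rank $d-1$ and size $2r$, with the data
$$P'=P-vv^T,\qquad W'=\{w\in W\mid|P(w-z_a)|\le r\},\qquad e''_k=e'_k+4r\,\mathbb E_k|\langle\xi_k,v\rangle|.$$
By (3.14), the expected number of pieces is at most $16G(\rho_j^2+\mathcal C_j)/r^2$. By (3.17), their expected total cost is at most $\mathcal C_j+80\varepsilon(\rho_j^2+\mathcal C_j)$. Put $t'=t_{d-1}r$. The induction hypothesis and (2.2) give
$$\mathbb E_{\sigma_j}V_{t'}(P'z,I_j)\le80(\alpha_{d-1}G+\varepsilon\beta_{d-1})(\rho_j^2+\mathcal C_j)+\beta_{d-1}\mathcal C_j.$$

We have $P\Delta z_k=P'\Delta z_k+\langle\Delta\zeta_k-\xi_k,v\rangle v$. Suppose that $Pz$ moves by at least $s$ over an interval. Then $P'z$ moves by at least $ns/(n+1)$, or $\zeta$ moves by at least $s/(4n)$, or the sum of $|\langle\xi_k,v\rangle|$ over the interval is at least $s/(4n)$. With (3.8), this gives
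$$V_{t'}(Pz,I_j)\le(1+1/n)^2V_{t'}(P'z,I_j)+16n^2\omega(I_j)+4nt'\sum\nolimits_{I_j}|\langle\xi_k,v\rangle|.$$
Since $\varepsilon\le\alpha_{d-1}=\alpha_d/\Gamma$ and $\Gamma\ge10^7nG$, we conclude that

$$\mathbb E_{\sigma_j}V_{t'}(Pz,I_j)\le\tfrac14\alpha_d\rho_j^2+\big((1+1/n)^2\beta_{d-1}+17G\big)\mathcal C_j. \tag{3.18}$$

*Assembly.* Let $t=t_d\rho$. If $\rho_j\ge\varepsilon\rho$, then $t\le t'$ and (3.18) applies. If $0<\rho_j<\varepsilon\rho$, we add the second estimate in (3.14). If $\rho_j=0$, then $I_j$ has one step and $V(Pz,I_j)\le\omega(I_j)$. In all cases,

$$\mathbb E_{\sigma_j}V_t(Pz,I_j)\le\tfrac14\alpha_d\rho_j^2+16G\min(\rho_j,\varepsilon\rho)^2+\big((1+1/n)^2\beta_{d-1}+18G\big)\mathcal C_j. \tag{3.19}$$

Consider an interval counted in $N_s(Pz,I)$ which lies in no $I_j$. One of its endpoints $k$ satisfies $|P(z_k-q)|\ge s/2$. Either $k=\tau$, or $k\in[\sigma_j,\sigma_{j+1})$ for some $j$ with $s\le4\rho_j$. The first case occurs at most once, and the second at most twice for each $j$. Hence
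$$V_t(Pz,I)\le\tfrac12t^2+\sum_j\Big(V_t(Pz,I_j)+16\min(\rho_j,\varepsilon\rho)^2\Big).$$
By (3.16) and (3.19), the expectation of the right side is at most $(\alpha_d/2+65G\varepsilon)\rho^2+\beta_d\mathcal C$. This proves (3.15).

Finally, $[0,N]$ is a stage with $P=\mathrm{Id}$, $W=D$, $\rho=R$ and $e_k'=2e_k$. By (3.14) and (3.15),
$$\mathbb E_0V\le CnG\Big(R^2+\mathbb E_0\sum(e_k+|\Delta z_k|^2)+\kappa\,\mathbb E_0V\Big).$$
Here $V=V(z,[0,N])$ is bounded, because $N$ is finite, and $nG\le Cn^{21/2}$. If $C_1$ is large enough, the last term can be absorbed in the left side. □

We can now state the main result.

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. Let $\mu$ and $(Q_u)$ be as in Section 3.1. Let $B,L,\eta>0$, and suppose that $f$ and $g$ are differentiable on $\mathbb B_{30\eta}(x_0)\subset\mathbb R^n$. With $\Phi=f+g$ and $A=\nabla\Phi(x_0)$, assume that*

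*(i) $\|T_A^{-1}\|\le B$;*

*(ii) $\|\nabla\Phi(x)-\nabla\Phi(x')\|\le L|x-x'|$ and $\|[x,x';g]-\nabla g(x')\|\le L|x-x'|$ on this ball;*

*(iii) $|x_{-1}-x_0|\le\eta$, and some $d_0$ with $|d_0|\le\eta$ satisfies $\Phi(x_0)+Ad_0\in Q_u$ for almost every $u$;*

*(iv) $h:=BL\eta\le cn^{-12}$.*

*Then there is an event $\Omega_0$, with*
$$\mathbb P(\Omega_0)\ge1-\exp\Big(-\frac{c}{n^{12}h}\Big),$$
*on which the sequence (3.1) is well defined, remains in $\mathbb B_{8\eta}(x_0)$ and converges to a solution of (1.2). Moreover, with $S_u=\Phi^{-1}(Q_u)$,*

$$\mathbb E\Big[\mathbf 1_{\Omega_0}\sum_{k=0}^\infty\int_U\operatorname{dist}(x_k,S_u)^2\,d\mu(u)\Big]\le C\eta^2. \tag{3.20}$$

Hypothesis (ii) holds, for a suitable $L$, when $\nabla f$ is Lipschitz and $g$ has bounded second order divided differences, as assumed in [4].

*Proof.* Put $\varrho=30\eta$. Every smallness condition used below follows from (iv) when $c$ is small.

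*Existence of a solution.* The remainder $E(x)=\Phi(x)-\Phi(x_0)-A(x-x_0)$ is $L\varrho$-Lipschitz on $\mathbb B_\varrho(x_0)$, and $BL\varrho\le1/2$. Suppose that $|x-x_0|+2|d|\le\varrho$. Starting from $p_0=x$ and $p_1=x+d$, choose successively $p_{j+1}$ with
$$A(p_{j+1}-p_j)\in E(p_{j-1})-E(p_j)+K,\qquad|p_{j+1}-p_j|\le\tfrac12|p_j-p_{j-1}|.$$
Summing these inclusions shows that the limit $p$ satisfies

$$|p-x|\le2|d|,\qquad\Phi(p)\in\Phi(x)+Ad+K. \tag{3.21}$$

Taking $x=x_0$ and $d=d_0$, we obtain a solution $\bar x$ of (1.2) with $|\bar x-x_0|\le2\eta$.

*The stopped sequence.* Let $\tau$ be the first $k\ge0$ with $|x_k-\bar x|>6\eta$, and put $\Omega_0=\{\tau=\infty\}$. Let $\varphi_u$ be the function of Lemma 2.3 for $A$ and $Q_u$. For $k<\tau$ we have $B\|A_k-A\|\le20h\le1/2$. So $s_k$ exists and, almost surely,

$$\tfrac12\varphi_{u_k}(\Phi(x_k))\le|s_k|\le2\varphi_{u_k}(\Phi(x_k))\le2(1+BL\varrho)|x_k-\bar x|\le18\eta. \tag{3.22}$$

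In particular $x_\tau\in\mathbb B_\varrho(x_0)$. From time $\tau$ on we freeze the sequence, so that $s_k=0$. We also put $s_{-1}=x_0-x_{-1}$, and let $\mathcal F_k$ be generated by $u_0,\dots,u_{k-1}$.

*Change of variables.* Let $\Theta$ and $M$ be given by Proposition 3.2. The map $\Theta$ changes distances by a factor between $5/6$ and $7/6$. Put $z_k=\Theta(x_k)$, $\bar z=\Theta(\bar x)$, $D=\Theta(\mathbb B_\varrho(x_0))$ and $R=70\eta$. Define
$$H(\Theta(x))=\big(\nabla\Theta(x)\nabla\Theta(x)^T\big)^{-1},\qquad\psi(\Theta(x))=\Big(\int_U\varphi_u(\Phi(x))^2\,d\mu(u)\Big)^{1/2}.$$
The function $\psi$ is finite and continuous, since almost every $\varphi_u$ is $B$-Lipschitz and vanishes at $\Phi(\bar x)$. The field $H$ satisfies the hypotheses of Proposition 3.3 with $\kappa=Cn^{3/2}h$. Note that $\beta\kappa\le Cn^{12}h$.

Let $k<\tau$ and $w=\Theta(x)\in D$, and put $v=\nabla\Theta(x_k)^{-1}(w-z_k)$. Let $\lambda$ be the multiplier of Lemma 2.3(a) for the step $s_k$. Then $A_k^*\lambda=-s_k$, and $\|\lambda\|\le2B|s_k|$ by (2.1). From (3.2) and Lemma 2.3,
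$$\langle\lambda,\nabla\Phi(x_k)v\rangle\le\langle\lambda,\Phi(x)-\Phi(x_k)\rangle\le2|s_k|\varphi_{u_k}(\Phi(x))-|s_k|^2.$$
We also have
$$|v|\le2R,\qquad\|A_k-\nabla\Phi(x_k)\|\le L|s_{k-1}|,\qquad|\xi_k+\nabla\Theta(x_k)^{-T}s_k|\le CM|s_k|^2.$$
It follows that

$$\langle\xi_k,w-z_k\rangle\le2|s_k|\varphi_{u_k}(\Phi(x))-|s_k|^2+C\kappa(|s_k|^2+|s_{k-1}|^2). \tag{3.23}$$

This is also true for $k\ge\tau$, since then $\xi_k=0$ and $s_k=0$.

The sampling enters at this point. Since $u_k$ is independent of $\mathcal F_k$, (3.22) gives $\psi(z_k)^2\le4\mathbb E_k|s_k|^2$ for $k<\tau$. If $w$ is $\mathcal F_k$-measurable and $\psi(w)\le\psi(z_k)$, the Cauchy–Schwarz inequality gives
$$\mathbb E_k\big[|s_k|\varphi_{u_k}(\Phi(x))\big]\le(\mathbb E_k|s_k|^2)^{1/2}\,\psi(w)\le2\,\mathbb E_k|s_k|^2.$$
Thus (3.4) holds with $e_k=5\mathbb E_k|s_k|^2+|s_{k-1}|^2$.

*Closing the estimates.* Take $w=\bar z$ in (3.23), so that the first term on the right vanishes. Sum over $[a,b]$ and use (3.5) with $P=\mathrm{Id}$. Since $|\Delta z_k|\le\frac76|s_k|$, we obtain

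$$|z_b-\bar z|^2+\tfrac12\sum\nolimits_{[a,b]}|s_k|^2\le\tfrac32|z_a-\bar z|^2+\eta^2+60\kappa V(z,[a,b]). \tag{3.24}$$

Proposition 3.3, applied from time $a$, now gives
$$\mathbb E_aV(z,[a,b])\le C\beta\Big(\eta^2+\mathbb E_a\sum\nolimits_{[a,b]}|s_k|^2\Big)\le C\beta\big(\eta^2+\kappa\,\mathbb E_aV(z,[a,b])\big).$$
We absorb the last term and let $b\to\infty$. Using (3.24) once more, we find

$$\mathbb E_aV(z,[a,\infty))\le V_0:=C\beta\eta^2\quad(a\ge0),\qquad\mathbb E\sum_{k\ge0}|s_k|^2\le C\eta^2. \tag{3.25}$$

*The probability of leaving the ball.* Put $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $k$ with $V(z,[\sigma_i,k])\ge3V_0$. By (3.25) and Markov's inequality, $\mathbb P(\sigma_i<\infty)\le3^{-i}$. If $\sigma_i=\infty$, then (2.2) gives
$$V(z,[0,\infty))\le i(3V_0+2R^2)\le Ci\beta\eta^2.$$
If $\tau<\infty$, then $|z_\tau-\bar z|\ge5\eta$, whereas $|z_0-\bar z|\le\frac73\eta$. So (3.24) forces $V(z,[0,\tau])\ge\eta^2/(4\kappa)$. Hence $\tau<\infty$ implies $\sigma_i<\infty$ for all $i<1/(C\beta\kappa)$. This gives the stated bound on $\mathbb P(\Omega_0)$.

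*Convergence.* By (3.25), $V(z,[0,\infty))$ is almost surely finite, so $(z_k)$ and $(x_k)$ converge. Also $\mathbb E\sum_{k<\tau}\psi(z_k)^2\le C\eta^2$. After removing a null set from $\Omega_0$, the limit $x^*$ satisfies $\psi(\Theta(x^*))=0$ on $\Omega_0$, which is (1.2). Finally, (3.21) and (3.22) give $\operatorname{dist}(x_k,S_u)\le2\varphi_u(\Phi(x_k))$ for $k<\tau$ and almost every $u$. This proves (3.20). □

We return to (1.1). The selections of $F$ need not have a common solution, but this difficulty disappears if one draws support points.

Let $Y$ be separable, and let $\mu$ be any Borel law of full support on $U=K^\circ\cap\mathbb B_{Y^*}$, with its weak* topology. Draw $u_k$ from $\mu$, and let $y_k$ minimize $\langle u_k,\cdot\rangle$ on $F(x_k)$. Take for $x_{k+1}$ the point nearest to $x_k$ such that

$$\big\langle u_k,\ (f+g)(x_k)+y_k+\big(\nabla f(x_k)+\mathcal DF(x_k)+[x_{k-1},x_k;g]\big)(x-x_k)\big\rangle\le0. \tag{3.26}$$

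**Corollary 3.5.** *Let $F$ have nonempty compact convex values and a continuous N-P-derivative on an open ball containing $\mathbb B_{30\eta}(x_0)$. Assume (i), (ii) and (iv) with $\nabla f+\nabla g+\mathcal DF$ in place of $\nabla\Phi$, and let $A$ be the value of this map at $x_0$. Assume also that $|x_{-1}-x_0|\le\eta$ and that*
$$0\in(f+g)(x_0)+F(x_0)+Ad_0-K\qquad\text{for some }|d_0|\le\eta.$$
*Then, with probability at least $1-\exp(-c/(n^{12}h))$, the sequence (3.26) remains in $\mathbb B_{8\eta}(x_0)$ and converges to a solution of (1.1).*

*Proof.* For $u\in Y^*$, put $\sigma_u(x)=\max_{y\in F(x)}\langle u,y\rangle$. By Definition 2.4, $\sigma_u$ is continuous and
$$\sigma_u(x+v)\le\sigma_u(x)+\langle u,\mathcal DF(x)v\rangle+o(|v|).$$
The function $\sigma_u+\sigma_{-u}$ has nonpositive upper Dini derivatives in all directions, so it is constant. Hence $\sigma_u$ is differentiable, with derivative $\langle u,\mathcal DF(x)\,\cdot\rangle$. It follows that $F(x)=F(x_0)+p(x)$ and $\nabla p=\mathcal DF$, where
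$$p(x)=\int_0^1\mathcal DF(x_0+t(x-x_0))(x-x_0)\,dt.$$

Thus (3.26) is (3.1) with $f+p$ in place of $f$ and $Q_u=\{y\mid\langle u,y\rangle\le\sigma_{-u}(x_0)\}$. Theorem 3.4 gives a limit $x^*$ with $\langle u,(f+g)(x^*)\rangle\le\sigma_{-u}(x^*)$ for almost every $u\in U$. Both sides are weak* continuous on $U$, because $F(x^*)$ is compact. So the inequality holds on all of $K^\circ$, and the separation theorem gives (1.1). □

## 4. Examples

In both examples $Y=\mathbb R^n$, $K=\{0\}$ and $g=0$.

**Example 1. A cyclic order can fail for arbitrarily small $h$.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\Phi(x)=e^{i|x|}x$. Its derivative
$$\nabla\Phi(x)s=e^{i|x|}\big(s+ix\langle x,s\rangle/|x|\big)$$
is Lipschitz near $0$, with $\nabla\Phi(0)=\mathrm{Id}$. One checks that $\nabla\Phi(x)^{-1}\Phi(x)=(1-i|x|)x$.

For a large integer $N$, put $\alpha=\pi/N$, $r=\tan(\alpha/2)$ and $x_k=re^{ik\alpha}$. Define the lines
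$$Q_k=\nabla\Phi(x_k)\big(\mathbb Re^{i\alpha/2}x_k\big).$$
Since $Q_k=e^{ik\alpha}Q_0$, these are $N$ lines through the origin, repeated cyclically. The linearized inclusion at $x_k$ reads
$$(1-ir)x_k+s\in\mathbb Re^{i\alpha/2}x_k.$$

The step $s=(e^{i\alpha}-1)x_k$ satisfies this inclusion, because $e^{-i\alpha/2}(e^{i\alpha}-ir)$ is real. It is orthogonal to $e^{i\alpha/2}x_k$, so it is the step of least norm. The cyclic method therefore follows the periodic orbit $(x_k)$ and does not converge.

Hypotheses (i)–(iii) hold with $h=O(1/N)$. By Theorem 3.4, if the same lines are drawn independently from any law, the method started at the same point converges with probability at least $1-e^{-cN}$.

**Example 2. The threshold must depend on the dimension.** Let $\chi\ge0$ be smooth, with $\chi=0$ on $(-\infty,0.9]$ and $\chi(1)=1$. With $(e_j)$ the canonical basis of $\mathbb R^n$, put $\Phi(0)=0$ and
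$$\Phi(x)=x+|x|^2\sum_{j=1}^{n-1}\chi\Big(\frac{\langle e_j+e_{j+1},x\rangle}{\sqrt2\,|x|}\Big)(e_{j+1}-e_j).$$
The added terms are homogeneous of degree two, and their supports meet only at $0$. So $\nabla\Phi$ is Lipschitz with an absolute constant.

Let $\Pi_j$ be the quadrant spanned by $e_j$ and $e_{j+1}$, with polar coordinates $(r,\theta)$. Only the $j$-th term is present on $\Pi_j$, and it vanishes near the two edges. At points of $\Pi_j$, the gradients of the components $\Phi_j$ and $\Phi_{j+1}$ lie in the plane of $\Pi_j$. For small $r$, the point $\Phi(x)$ lies in $\Pi_j$, and its polar angle is a smooth function
$$\vartheta(r,\theta)=\theta+rb(\theta)+O(r^2),\qquad b\ge0,\quad b\not\equiv0.$$

Along the integral curves of $\nabla\vartheta$ we have $dr/d\theta=r^2(b(\theta)+O(r))$. Hence there are absolute constants $r_1,\gamma>0$ such that $1/r$ decreases by at least $\gamma$ across each quadrant, as long as $r\le2r_1$. Start from $x_0=\eta e_1$, with $1/\eta=\gamma(n-1)$ and $n$ large. The curve which follows $\nabla\vartheta$ through $\Pi_1,\Pi_2,\dots$ must then reach $r=2r_1$.

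Take as sets $Q_u$ the half-spaces
$$\{y\mid y_j\sin\theta_l\le y_{j+1}\cos\theta_l\},\qquad\theta_l=\frac{l\pi}{2N},\quad1\le j<n,\quad1\le l\le N,$$
ordered lexicographically in $(j,l)$. Give the $i$-th of them a probability proportional to $\epsilon^i$. As $\epsilon\to0$, the probability that they make their first appearances in this order tends to $1$.

On that event, a half-space which has already appeared is satisfied, except possibly the most recent one. For an angular violation $a=O(1/N)$, the step equals $a\nabla\vartheta/|\nabla\vartheta|^2+O(a^2)$ and leaves a discrepancy $O(a^2)$. Repeated draws of the most recent half-space therefore move the iterate by $O(N^{-2})$ in total. The last step in each quadrant lands exactly on its edge. Thus the iterates form a consistent Euler scheme for the curve above, and for large $N$ they reach $|x|\ge r_1$.

Here (i)–(iii) hold with $B=1$, $d_0=-x_0$ and $h\le C/n$. Yet, with probability arbitrarily close to $1$, the iterates move to a distance at least $cn\eta$ from $x_0$. So $n^{12}$ cannot be replaced by $o(n)$ in Theorem 3.4.

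## 5. Concluding remarks

For smooth systems in $\mathbb R^n$, Robinson's semilocal hypotheses guarantee convergence with high probability under independent sampling from any law, at the price of a polynomial factor in the Kantorovich condition. The best such factor lies between the orders $n$ and $n^{12}$, and we have not tried to optimize the upper exponent.

Estimate (3.20) gives a mean square error of order $1/k$, averaged over the first $k$ iterates, uniformly in the law. No linear or superlinear rate is claimed, since the sets may be tangent. The theorem does not cover a term $g$ with kinks inside the ball, or a derivative drawn independently of the selection. Both occur in the computations of [4] and remain open.
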